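# Scalable Bayesian Federated Learning with Fixed Quantizers: A Threshold at ½ log₂ M Bits for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalable Bayesian federated learning (SBFL) scheme of Lee, Park, Hong, Eldar, and Lee, each device sends the $M$ signs of its centered gradient, together with the mean and standard deviation of the gradient entries quantized to $B$ bits. This paper determines how far the scheme can be improved by redesigning the server and the two scalar quantizers. The server is arbitrary, while the quantizers are deterministic, have interval cells, and are fixed over rounds. Consider two or more smooth, strongly convex local losses with bounded minimizers, and a small fixed target accuracy. We show that the optimal worst-case number of rounds is $\exp(\Theta(\ln M+M4^{-B}))$ for all $B$ between a constant and $\sqrt M$. Hence polynomially many rounds suffice if and only if $B\ge\frac12\log_2(M/\ln M)-O(1)$. The lower bound holds over noiseless links and for condition numbers arbitrarily close to one. With unlimited rounds and $M\ge128$, the smallest gradient norm that can be guaranteed is $\Theta(2^{-B/2})$. For smooth non-convex local losses and a uniform quantizer, this error floor rises to $\Omega(B^{-1/2})$.

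## I. Introduction

Uplink communication is a main cost of federated learning, and sending one sign per gradient entry [2] is a popular way to reduce it. Signs alone cannot handle heterogeneous data, because rescaling a local loss moves the global minimizer without changing any sign [3]. SBFL [1] supplies the missing scale. Each device appends the sample mean and standard deviation of its gradient entries, each quantized to $B$ bits. The server uses them as the parameters of a prior and computes a minimum mean-squared error (MMSE) estimate of the gradient. The analysis in [1] asserts convergence to a stationary point, and the experiments there report no loss of accuracy at $B=4$.

It is natural to ask how large $B$ must be, and whether a better server could work with fewer bits. Known counterexamples for biased compression [4], [5] concern particular update rules. General communication lower bounds [6], [7] restrict the total number of bits, and an SBFL packet already has more than $M$ of them. The closest result we know on the precision of a scale parameter is that of Mayekar and Tyagi [8]. They use heavy-tailed stochastic gradients to bound the precision needed by a uniform gain quantizer. In our setting gradients are exact and the quantizer cells are arbitrary intervals.

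Two other lines of work are related. First, the two scalars determine the gradient norm. Boulmezaoud, Cieutat, and Daniilidis [9] showed that this norm determines a $C^2$ convex function that is bounded below, up to a constant. Daniilidis and Drusvyatskiy [10] showed that the determination is stable. Neither paper counts queries. Second, in optimization from function values, adversarial errors somewhat larger than $M^{-1/2}$ can hide a random direction from polynomially many queries [11]–[13]. We borrow this hiding argument, but those bounds do not apply here. The error of a fixed quantizer is not chosen by an adversary, and a server can locate its decision boundaries to any precision by bisection. The server also receives $M$ exact signs in every round.

This paper makes the following contributions. The first three concern smooth, strongly convex local losses with bounded minimizers, and their lower bounds assume $M\ge128$.

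- We prove that, for any fixed quantizers, every server needs at least $\frac14\exp(M4^{-B})$ rounds to reach a small constant accuracy. The main step is a Hamilton–Jacobi construction that changes the direction of a gradient while leaving its packet exactly unchanged.

- We construct a server that reaches any fixed accuracy in $O(M^{5/2})\exp(O(M4^{-B}))$ rounds, once $B$ exceeds a constant depending on that accuracy. The exponent of the lower bound is therefore tight up to a constant factor.

- We show that the error floor with unlimited rounds is $\Theta(2^{-B/2})$. Thus no aggregation function makes SBFL converge on all such losses with a finite $B$.

- For smooth non-convex local losses and a uniform quantizer, we show that the floor is $\Omega(B^{-1/2})$.

Section II describes the model. Section III constructs the hard losses, and Section IV presents the matching server. Section V states the bounds, and Section VI concludes. All proofs are in the appendix.

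## II. Federated Learning with the SBFL Uplink

A server is connected to $K\ge2$ devices. Device $k$ holds a loss $f_k:\mathbb R^M\to\mathbb R$, and the global loss is $F=\sum_{k=1}^Kf_k$. Norms are Euclidean norms or the induced operator norms. Fix $\kappa>1$. Except in Section V-C, we make two assumptions.

**Assumption 1:** Each $f_k$ is twice continuously differentiable, with $\kappa^{-1}I\preceq\nabla^2f_k\preceq\kappa I$.

**Assumption 2:** The minimizer of each $f_k$ has norm at most one.

A communication round has three steps.

**Downlink:** The server broadcasts a point $w^t\in\mathbb R^M$.

**Local computation:** Let $P=I-\mathbf 1\mathbf 1^\top/M$. Device $k$ computes
$$g_k^t=\nabla f_k(w^t),\qquad \mu_k^t=\frac{\mathbf 1^\top g_k^t}{M},\qquad \bar g_k^t=Pg_k^t,\qquad \nu_k^t=\frac{\|\bar g_k^t\|}{\sqrt M}.$$

**Uplink:** As in the text of [1, Sec. IV-A], device $k$ sends the packet
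$$\big(\mathsf{sign}(\bar g_k^t),\ Q_\mu(\mu_k^t),\ Q_\nu(\nu_k^t)\big).\tag{1}$$
Each quantizer partitions the real line into at most $2^B$ intervals, $B\ge1$, and reports the interval containing its input. The quantizers may be designed for the given $M,B,K,\kappa$ and target accuracy. They do not change between rounds.

The server may choose each $w^t$, and its output $\hat w$, by any measurable randomized rule based on all earlier packets. Let $T^\star(M,B,\varepsilon)$ be the least $T$ for which some quantizers and some $T$-round server achieve
$$\mathbb P\big(\|\nabla F(\hat w)\|\le\varepsilon\big)\ge\tfrac23$$
for all losses satisfying Assumptions 1 and 2. If no such $T$ exists, then $T^\star=\infty$.

We let the server receive (1) without error. In [1], the scalars are decoded perfectly and the signs pass through a fading channel. Our results hold for that model at every signal-to-noise ratio, because the server can simulate the channel and our upper bounds do not use the signs.

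## III. Hiding a Loss from the Server

This section constructs losses whose packets imitate those of $f^\circ(w)=\frac12\|w\|^2$. Throughout, let
$$\delta=2^{-B-5},\qquad \mathcal P=\{x\in\mathbb R^M:\mathbf 1^\top x=0\},\qquad \mathcal W_i=\{x\in\mathcal P:x_i=0\}.$$
The gradient of a function on $\mathcal P$ is regarded as a vector in $\mathcal P$. A smooth function $S:\mathcal P\to\mathbb R$ is *sign-neutral* if $\nabla S(x)\in\mathcal W_i$ for every $i$ and every $x\in\mathcal W_i$.

### A. Preserving the Packet

We build a perturbation of $f^\circ$ outward from the origin. At radii well inside a cell of $Q_\nu$, we gradually add a multiple of $S$. Near a cell boundary, we continue the function so that its gradient norm equals that of $f^\circ$ exactly. The small additions accumulate to a change of direction whose size does not depend on $B$.

**Proposition 1:** There are absolute constants $\alpha_0,C>0$, and for each $Q_\nu$ a number $\rho_0\in[\frac18,\frac14]$, with the following property. Let $0<\alpha\le\alpha_0$. Let $S$ be sign-neutral, with $|S|\le1$, $\|\nabla S\|\le G\le1$, and $\|\nabla^2S\|\le1$. Then there is a smooth $u:\mathcal P\to\mathbb R$, vanishing near the origin, such that:

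(a) $\|\nabla^2u\|\le C\alpha$ everywhere.

(b) The losses $f(w)=f^\circ(w)+u(Pw)$ and $f^\circ$ produce the same signs and the same $\mu$ at every $w$. They produce the same packet whenever $Pw=0$ or $|S(Pw/\|Pw\|)|\le\delta$.

(c) If $y\in\mathcal P$, $\|y\|=1$, and $S(y)=0$, then
$$\big\|\nabla u(y/2)-2\alpha\rho_0(I-yy^\top)\nabla S(y)\big\|\le C\alpha^2G.$$

*Proof:* See Appendix A.

### B. A Family of Hidden Directions

To use Proposition 1, we need many sign-neutral functions whose values are usually small and whose gradients are far apart. Centering makes this delicate, since it couples each sign to all $M$ gradient entries.

**Proposition 2:** There is an absolute constant $c_0>0$ such that the following holds for $M\ge128$. There are a unit vector $y^\circ\in\mathcal P$ and sign-neutral functions $S_\theta$, $\theta\in\{-1,1\}^M$, with $|S_\theta|,\|\nabla S_\theta\|,\|\nabla^2S_\theta\|\le1$ and
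$$S_\theta(y^\circ)=0,\qquad \nabla S_\theta(y^\circ)=c_0P\theta/\sqrt M.$$
Moreover, for uniformly random $\theta$ and every $y\in\mathcal P$,
$$\mathbb P\big(|S_\theta(y)|>\delta\big)\le2\exp(-M4^{-B}).\tag{2}$$

*Proof:* See Appendix B.

Together, the two propositions give a loss whose gradient at $y^\circ/2$ encodes $\theta$. Its packet at any given point differs from that of $f^\circ$ with probability at most $2\exp(-M4^{-B})$.

## IV. Aggregation from the Side Information

This section presents a server that matches the exponent in (2). It uses the packets only through the identity
$$\|\nabla f_k(w^t)\|^2=M\big((\mu_k^t)^2+(\nu_k^t)^2\big).\tag{3}$$

### A. Estimating a Local Gradient

**Path functional:** Fix a local loss $f$ and a point $w$ with $\|w\|\le R$. Split $[0,\tau]$ into consecutive intervals $I_1,\dots,I_N$ of length $h=\tau/N$. For $a=(a_1,\dots,a_N)\in\mathbb R^{MN}$, let $a(t)=a_j$ on $I_j$, and define
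$$\gamma(t)=w-\int_0^ta(s)\,ds,\qquad J(a)=\frac12\int_0^\tau\big(\|a(t)\|^2+\|\nabla f(\gamma(t))\|^2\big)\,dt.\tag{4}$$
Put $J_0=1+\tau\kappa^2(R+1)^2/2$, so that $J(0)\le J_0-1$.

By (3), the server can approximate $J$. The link between this action and the gradient flow is due to [9], and our proof adapts the residual equation used there. We need a version that holds for approximately stationary paths and uses no modulus of continuity of the Hessian.

**Proposition 3:** For every $R,\varepsilon'>0$, there are $\tau$, $N$, and $\eta\in(0,1)$, depending only on $\kappa,R,\varepsilon'$, with the following property. If $J(a)\le J_0$ and $\|a_1-\nabla f(w)\|>\varepsilon'$, then some unit vector $v$ satisfies $\langle\nabla J(a'),v\rangle\ge\eta$ for all $a'$ with $\|a'-a\|\le\eta$.

*Proof:* See Appendix C.

**Descent with coarse values:** Call $x$ an *$\eta$-steep* point of a function $\phi$ if some unit vector $v$ satisfies
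$$\phi(y+tv)\ge\phi(y)+\eta t\qquad\text{whenever }\|y-x\|\le\eta/2\text{ and }0\le t\le\eta/2.$$
Being non-steep is a form of Goldstein stationarity [14]. To find such a point we use exponentially weighted Gaussian averages, which are the HJ-Prox step of [15]. The next proposition bounds their cost when the function values have bounded but arbitrary errors.

**Proposition 4:** For all $\eta,p_e\in(0,1)$ there are $\Delta_0,C>0$ such that the following holds. Let $\phi:\mathbb R^n\to[0,1]$ be $1$-Lipschitz. Let $\tilde\phi:\mathbb R^n\to[0,1]$ be measurable, with $|\tilde\phi-\phi|\le\Delta$ and $0<\Delta\le\Delta_0$. Put $D=\max\{n,\Delta^{-2}\}$. There is a randomized procedure that evaluates $\tilde\phi$ at most $CD^2\exp(CD\Delta^2)$ times and, with probability at least $1-p_e$, returns a point $x$ that is not $\eta$-steep for $\phi$ and satisfies $\phi(x)\le\phi(0)+\eta$.

*Proof:* See Appendix D.

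### B. Algorithm

The server combines these two steps with normalized gradient descent. Its parameters are set in Appendix G.

> **Algorithm 1: Learning from quantized side information**
>
> 1. Set $w=0$.
> 2. For each device $k$, apply Proposition 4 to a truncated and rescaled version of (4) with $f=f_k$. Evaluate it by broadcasting points of $\gamma$ and using (3). Let $\hat g_k$ be the first block $a_1$ of the result.
> 3. Set $\hat g=\sum_k\hat g_k$. If $\|\hat g\|\le3\varepsilon/4$, output $w$.
> 4. Otherwise, replace $w$ by $w-\frac{\varepsilon}{4K\kappa}\hat g/\|\hat g\|$ and return to step 2.

The purpose of this algorithm is to show that the lower bound is tight. Its constants are too large for practical use.

## V. Performance Analysis

### A. Lower Bounds

**Theorem 1:** There is $\varepsilon_0>0$, depending only on $\kappa$, such that for all $K\ge2$, $M\ge128$, $B\ge1$, and $\varepsilon\le\varepsilon_0$,
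$$T^\star(M,B,\varepsilon)\ge\max\left\{\frac14\exp\big(M4^{-B}\big),\ \frac{M}{50B}\right\}.$$

*Proof:* See Appendix E.

For any fixed $B$, the number of rounds is thus exponential in the model size. The proof applies even if $\mu$ is sent exactly and the server knows all losses but one. The next result shows that some error remains after any number of rounds.

**Theorem 2:** There is $c_1>0$, depending only on $\kappa$, such that the following holds for $K\ge2$, $M\ge128$, and any $B$-bit quantizers. There are two collections of losses satisfying Assumptions 1 and 2 that produce identical packets at every $w$, while no point has $\|\nabla F\|\le c_12^{-B/2}$ for both. In particular, $T^\star=\infty$ when $\varepsilon\le c_12^{-B/2}$.

*Proof:* See Appendix F.

Consequently, for finite $B$, the convergence asserted in [1, Th. 2] cannot follow from smoothness and boundedness below, whichever aggregation function is used. The proof in [1] writes $\hat g=g+e$ and uses $\mathbb E[g^\top e\mid w]=0$. For an MMSE estimate, the orthogonality principle instead gives $\mathbb E[\hat g^\top e]=0$, so that $\mathbb E[g^\top e]=-\mathbb E\|e\|^2$.

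Our bounds concern the worst case. They do not assume the Gaussian gradient model of [1], and the constants $\varepsilon_0$ and $c_1$ are small. They therefore do not conflict with the experiments reported there.

### B. Convergence Analysis

**Theorem 3:** There is $C_1$, depending only on $K$ and $\kappa$, such that whenever $\varepsilon\ge C_12^{-B/2}$,
$$T^\star(M,B,\varepsilon)\le C\,M^{5/2}\exp\big(C\,M4^{-B}\big),$$
where $C$ depends only on $K,\kappa,\varepsilon$. Uniform quantizers attain this bound.

*Proof:* See Appendix G.

Theorems 2 and 3 show that the error floor is $\Theta(2^{-B/2})$, uniformly in $M\ge128$. Theorems 1 and 3 give the tradeoff between rounds and precision.

**Corollary 1:** Fix $K\ge2$, $\kappa>1$, and $0<\varepsilon\le\varepsilon_0$. As $M\to\infty$, uniformly over $2\log_2(C_1/\varepsilon)\le B\le\sqrt M$,
$$\ln T^\star(M,B,\varepsilon)=\Theta\big(\ln M+M4^{-B}\big).$$
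For any sequence $B=B(M)$, the number $T^\star$ is eventually bounded by a polynomial in $M$ if and only if
$$B\ge\frac12\log_2\frac{M}{\ln M}-O(1).$$

*Proof:* Take logarithms in Theorems 1 and 3. The last condition is equivalent to $M4^{-B}=O(\ln M)$. ∎

There are therefore two separate requirements on the side information. About $2\log_2(1/\varepsilon)$ bits make accuracy $\varepsilon$ attainable. About $\frac12\log_2M$ bits are needed to attain it in polynomially many rounds.

### C. Non-Convex Local Losses

The analysis in [1] allows non-convex losses, and its experiments use a uniform quantizer. In this case the floor decreases much more slowly with $B$.

**Theorem 4:** Let $K=2$ and $M\ge4$. Suppose $Q_\nu$ is constant on $(0,b/\sqrt M)$, where $0<b\le1/e$. There are two pairs of smooth nonnegative local losses, with $1$-Lipschitz gradients and $f_k(0)\le1$, that produce identical packets at every $w$, while no point has
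$$\|\nabla F\|\le\frac{c_2}{\sqrt{\ln(1/b)}}$$
for both. Here $c_2>0$ is an absolute constant.

*Proof:* See Appendix H.

If $\sqrt M\nu$ is quantized uniformly on $[0,1]$ with $B\ge2$ bits, we may take $b=2^{-B}$. Accuracy $\varepsilon$ then requires $B=\Omega(\varepsilon^{-2})$. We do not prove a matching upper bound for this case.

## VI. Conclusion

We characterized what any server can learn from SBFL packets when the quantizers are fixed and the local losses are smooth and strongly convex with bounded minimizers. The error floor is $\Theta(2^{-B/2})$. At a small fixed accuracy, learning in polynomially many rounds has a threshold at $B=(\frac12+o(1))\log_2M$. Below this threshold, the worst case cannot be repaired by a better prior or aggregation function. The devices themselves must change, for example by using error feedback [4], randomized signs [16], or quantizers that vary over rounds. Our lower bounds do not cover these designs. The dependence of the exponent on $\varepsilon$ and the exact floor for non-convex losses remain open.

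## Appendix

We use two standard inequalities [17]. The first is Hoeffding's inequality: for uniform $\theta\in\{-1,1\}^M$,
$$\mathbb P(|\langle\theta,a\rangle|>t)\le2\exp\big(-t^2/(2\|a\|^2)\big).$$
The second is Gaussian concentration: for a standard Gaussian vector $\xi$, an $L$-Lipschitz function $\psi$, and real $t$,
$$\mathbb E\exp\big(t(\psi(\xi)-\mathbb E\psi(\xi))\big)\le\exp(t^2L^2/2).$$

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The letter $C$ denotes constants that may change from line to line. In Appendices A, B, E, F, and H they are absolute.

### A. Proof for Proposition 1

Throughout, $\alpha_0<1$ is sufficiently small.

**Radial profile:** Let $\mathcal T$ consist of $\frac14$, $\frac12$, and the cell boundaries of $Q_\nu$ multiplied by $\sqrt M$. The points of $[\frac14,\frac12]$ at distance at least $2\delta$ from $\mathcal T$ form a set of measure
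$$\rho_0\ge\tfrac14-4\delta2^B=\tfrac18.$$
Let $\omega$ be the indicator of this set, mollified at radius $\delta$. Then $0\le\omega\le1$ and $|\omega'|\le C/\delta$. If $\omega(r)\ne0$, then $r\in[\frac14,\frac12]$ and $\operatorname{dist}(r,\mathcal T)\ge\delta$. Put $\rho(r)=\int_{-\infty}^r\omega$, so that $\rho(\frac12)=\rho_0$.

**Hamilton–Jacobi equation:** For $y,p\in\mathcal P$ and $r\ge\frac14$, define
$$q(y,p)=\zeta\Big(\frac{\|y\|^2+\|p\|^2}{4}\Big)\|p-\langle y,p\rangle y\|^2,\qquad H(r,y,p)=\frac{r-\sqrt{r^2-\alpha^2q(y,p)/r^2}}{\alpha}.$$
We have $q+\|\nabla q\|\le C\min\{\|p\|,1\}$ and $\|\nabla^2q\|\le C$. Hence
$$|H|+\|\nabla_{y,p}H\|\le C\alpha r^{-3}\|p\|,\qquad |\partial_rH|+\|\nabla^2_{y,p}H\|\le C\alpha r^{-3}.\tag{5}$$
We solve
$$\partial_rU+H(r,y,\nabla U)=\omega(r)S(y),\qquad U(\tfrac14,\cdot)=0,\tag{6}$$
on $[\frac14,\infty)\times\mathcal P$, where $\nabla U$ is the gradient in $y$. The characteristic equations are
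$$\dot y=\nabla_pH,\qquad \dot p=-\nabla_yH+\omega\nabla S(y),\qquad y(\tfrac14)=z,\quad p(\tfrac14)=0.$$
Their right-hand side is globally Lipschitz in $(y,p)$, with constant $C\alpha r^{-3}+\omega(r)$. This constant is integrable in $r$.

Grönwall's inequality gives $\|p\|\le\frac G4e^{C\alpha}\le G$. By (5), the integrals of $\|\dot y\|$ and $\|\nabla_yH\|$ are then at most $C\alpha G$. Therefore
$$\|p(r)-\rho(r)\nabla S(y(r))\|\le C\alpha G.\tag{7}$$
Applied to the linearized equations, Grönwall's inequality gives $\|\partial_zy\|+\|\partial_zp\|\le C$. Integrating the equation for $\partial_zy$ then gives $\|\partial_zy-I\|\le C\alpha\le\frac12$.

Thus $z\mapsto y(r)$ is the identity plus a contraction, and is a diffeomorphism of $\mathcal P$ for every $r$. The method of characteristics [18, Sec. 3.2] yields a global smooth solution of (6) with $\nabla U(r,y(r))=p(r)$. It satisfies $\|\nabla U\|\le G$ and $\|\nabla^2U\|\le C$. It vanishes for $r\le\frac14+\delta$, and we extend it by zero to smaller $r$.

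The vectors $\nabla_yH$ and $\nabla_pH$ are linear combinations of $y$ and $p$. Since $S$ is sign-neutral, the characteristics preserve $\mathcal W_i\times\mathcal W_i$. The contraction argument also shows that $z\mapsto y(r)$ maps $\mathcal W_i$ onto itself. Hence each $U(r,\cdot)$ is sign-neutral.

**Bounding the Hessian:** Let $\tilde U=U-\rho S$. Then $\partial_r\tilde U=-H(r,y,\nabla U)$, and
$$\nabla\partial_r\tilde U=-\nabla_yH-\nabla^2U\,\nabla_pH,\qquad \partial_r^2\tilde U=-\partial_rH-\langle\nabla_pH,\ \omega\nabla S+\nabla\partial_r\tilde U\rangle.$$
So all first and second derivatives of $\tilde U$ in $(r,y)$ are bounded by $C$.

The remaining term $\rho S$ has second derivative $\omega'S$ in $r$, which may be large when $|S|>\delta$. We modify it in that region. Set
$$\ell(t)=\int_0^{|t|}\Big(1-\zeta\Big(\frac{t'}{2\delta}\Big)\Big)dt',\qquad \Phi(r,s)=\int_0^s\rho(r-\ell(t))\,dt.$$
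For $|s|\le\delta$, the functions $\Phi(r,s)$ and $\rho(r)s$ have the same values and first derivatives. For $|s|\le1$, the derivatives $\Phi_r,\Phi_s,\Phi_{rs},\Phi_{ss}$ are bounded by one. Finally,
$$\Phi_{rr}=\int_0^s\omega'(r-\ell(t))\,dt.$$
The range $|t|\le2\delta$ contributes at most $C$. On the rest of the range, $\ell'$ is constantly $1$ or $-1$, so that part is a difference of two values of $\omega$. Thus $|\Phi_{rr}|\le C$.

For $x=ry$ with $\|y\|=1$, define
$$u(x)=\alpha\big[\Phi(r,S(y))+\tilde U(r,y)\big].$$
This function vanishes for $\|x\|\le\frac14+\delta$. On $\|x\|\ge\frac14$, the map $x\mapsto(\|x\|,x/\|x\|)$ has first and second derivatives bounded by $C$. The chain rule proves (a).

**Comparing the packets:** Let $x=Pw$. Then $\nabla f(w)=w+\nabla u(x)$ has the same mean as $w$, and its centered part is $x+\nabla u(x)$.

If $x=ry\in\mathcal W_i$, then $\nabla u(x)$ is a linear combination of $y$, $\nabla S(y)$, and $\nabla U(r,y)$. So the $i$th entry of $x+\nabla u(x)$ vanishes on $\mathcal W_i$. Every line in $\mathcal P$ with direction $Pe_i$ meets $\mathcal W_i$. Along such a line, this entry and $x_i$ are both strictly increasing, because $I+\nabla^2u\succ0$. They therefore have the same sign everywhere.

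Now let $r\ge\frac14$ and $|S(y)|\le\delta$, and write $p=\nabla U(r,y)$. By (6),
$$x+\nabla u(x)=\Big[(r-\alpha H)y+\frac\alpha r(I-yy^\top)p\Big]+\alpha\omega(r)S(y)\,y.\tag{8}$$
Since $\|y\|^2+\|p\|^2\le2$, the cutoff in $q$ equals one. By the definition of $H$, the bracket has norm exactly $r$.

If $\omega(r)=0$, the centered gradients of $f$ and $f^\circ$ thus have equal norms. Otherwise their norms differ by less than $\delta\le\operatorname{dist}(r,\mathcal T)$. In both cases $Q_\nu(\nu)$ is the same, which proves (b). Part (c) follows from (8) at $r=\frac12$, together with (5) and (7). ∎

### B. Proof for Proposition 2

Let $y^\circ\in\mathcal P$ be a unit vector with $\lceil M/2\rceil$ equal positive entries and $\lfloor M/2\rfloor$ equal negative entries. Then $4\le5\sqrt M|y_j^\circ|\le6$ for all $j$. Fix two smooth functions on $\mathbb R$:

- $\chi(z)=z$ for $|z|\le2$, and $\chi(z)=0$ for $|z|\ge3$.
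- $d(z)\ge z^2$ everywhere, with equality for $|z|\le2$ and $|z|\ge8$, and $d(z)=64$ for $3\le|z|\le7$.

For $y\in\mathbb R^M$ and $t\in\mathbb R$, let $z_j=5\sqrt M(y_j-y_j^\circ)-t$. With a small absolute constant $c>0$, define
$$\Psi=\frac1M\sum_jd(z_j),\qquad X_\theta=\frac1M\sum_j\theta_j\chi(z_j),\qquad S_\theta(y)=c\int_{\mathbb R}\zeta(\Psi)X_\theta\,dt.$$
A shift of $t$ shows that $S_\theta$ is unchanged when a multiple of $\mathbf 1$ is added to $y$. Its gradient therefore lies in $\mathcal P$ and equals the gradient of its restriction to $\mathcal P$.

For $y\in\mathcal P$,
$$\Psi\ge\frac1M\sum_jz_j^2=25\|y-y^\circ\|^2+t^2,$$
so only $|t|\le1$ contributes. If also $y_i=0$, then $3\le|z_i|\le7$, and $d'(z_i)=\chi'(z_i)=0$. Hence $\partial_iS_\theta(y)=0$, which proves sign-neutrality.

The Hessians of $\Psi$ and $X_\theta$ in $y$ are diagonal, with entries bounded by $C$. Also $|X_\theta|+\|\nabla X_\theta\|\le C$. Since $|d'(z)|\le C|z|$, we have $\|\nabla\Psi\|\le C\sqrt\Psi$. So $S_\theta$ and its first two derivatives are bounded by $Cc\le1$.

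For $y\in\mathcal P$ sufficiently close to $y^\circ$ and $|t|\le1$, every $|z_j|$ is at most $2$. The part of the integrand that is odd in $t$ integrates to zero, leaving
$$S_\theta(y)=\frac{5c}{\sqrt M}\langle\theta,y-y^\circ\rangle\int\zeta\big(25\|y-y^\circ\|^2+t^2\big)\,dt.$$
This gives the stated value and gradient at $y^\circ$, with $c_0=5c\int\zeta(t^2)\,dt$.

Finally, $S_\theta(y)$ is linear in $\theta$, with coefficients of size at most $Cc/M$. Hoeffding's inequality bounds the probability in (2) by $2\exp(-M\delta^2/(2C^2c^2))$. For small $c$, this is at most $2\exp(-M4^{-B})$. ∎

### C. Proof for Proposition 3

Write $g(t)=\nabla f(\gamma(t))$, $A(t)=\nabla^2f(\gamma(t))$, and $r(t)=a(t)-g(t)$. Since $\dot g=-Aa$, differentiating (4) gives
$$\frac{\partial J}{\partial a_j}=\int_{I_j}\Big[a(t)-\int_t^\tau Ag\,ds\Big]dt=\int_{I_j}\Big[r(t)+g(\tau)+\int_t^\tau Ar\,ds\Big]dt.\tag{9}$$
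The bound $J(a)\le J_0$ implies
$$h\|a_j\|\le\sqrt{2hJ_0},\qquad \|g(t)\|\le\Gamma:=\kappa\big(R+1+\sqrt{2\tau J_0}\big).\tag{10}$$

Let $z$ be the point of least norm in the compact convex hull of $\{\nabla J(a'):\|a'-a\|\le\eta\}$. If $\|z\|\ge\eta$, then $v=z/\|z\|$ has the required property. It remains to show that $\|z\|<\eta$ forces $\|a_1-\nabla f(w)\|\le\varepsilon'$. Below, $h\le1$, and the implied constants depend only on $\kappa,R,\tau$.

Write $z$ as a finite convex combination of gradients $\nabla J(a')$. Let $\bar A(t)$ be the same combination of the Hessians along the corresponding paths. Then $\kappa^{-1}I\preceq\bar A\preceq\kappa I$. Define
$$e(t)=r(t)+g(\tau)+\int_t^\tau\bar Ar\,ds.$$
Replacing $a$ by $a'$ changes $r$ and $g$ by $O(\eta)$, uniformly in $t$. By (9), the average of $e$ over $I_j$ is therefore $z_j/h+O(\eta)$. Inside $I_j$ we have $\dot e=Aa-\bar Ar$, so by (10) the function $e$ varies there by $O(\sqrt h)$. Thus
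$$\sup_t\|e(t)\|=O(\sqrt h+\eta/h).$$

The function $m=r-e$ is absolutely continuous, with $\dot m=\bar Am+\bar Ae$ and $m(\tau)=-g(\tau)$. This equation contracts backward in time at rate $1/\kappa$. Hence
$$\|m(0)\|\le\Gamma\exp(-\tau/\kappa)+\kappa^2\sup_t\|e(t)\|,$$
and so
$$\|a_1-\nabla f(w)\|=\|r(0)\|\le\Gamma\exp(-\tau/\kappa)+O(\sqrt h+\eta/h).$$
The quantity $\Gamma$ grows at most linearly in $\tau$. Choosing $\tau$ large, then $h$ small, and then $\eta$ small makes the right-hand side at most $\varepsilon'$. ∎

### D. Proof for Proposition 4

Here constants depend only on $\eta$ and $p_e$, and $\Delta_0$ is sufficiently small. Set
$$\sigma=\frac{\eta}{8\sqrt D},\qquad \lambda=\frac{64\Delta}{\eta^2},\qquad \beta=\frac{\lambda}{\sigma^2},\qquad s=\frac{32\Delta}{\eta}.$$
Then $s^2/(2\lambda)=8\Delta$, $s\le\eta/2$, $\beta\Delta\ge1$, and $\beta(1+30\Delta)\le D$. Both $\beta\Delta$ and $\beta^2\sigma^2$ are at most $CD\Delta^2$.

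For a standard Gaussian $\xi\in\mathbb R^n$, define
$$Z(x)=\mathbb E\,e^{-\beta\tilde\phi(x+\sigma\xi)},\qquad W(x)=-\frac{\ln Z(x)}{\beta},\qquad m(x)=\frac{\sigma\,\mathbb E[\xi e^{-\beta\tilde\phi(x+\sigma\xi)}]}{Z(x)}.$$
We have $0\le W\le1$ and $\nabla W=-m/\lambda$. The function $\ln Z(x)+\|x\|^2/(2\sigma^2)$ is the logarithm of a Laplace transform, so it is convex. Therefore
$$W(x+z)\le W(x)+\frac{\|z\|^2-2\langle m(x),z\rangle}{2\lambda}.\tag{11}$$
Jensen's inequality and Gaussian concentration give
$$|W-\phi|\le\Delta+\sigma\sqrt n+\lambda/2\le\eta/2.\tag{12}$$

**Steep points have a large step:** Let $x$ be $\eta$-steep with direction $v$. If $\|\xi\|\le4\sqrt D$, then $\sigma\|\xi\|\le\eta/2$, and
$$\tilde\phi(x+sv+\sigma\xi)-\tilde\phi(x+\sigma\xi)\ge\eta s-2\Delta=30\Delta.$$
By Gaussian concentration, $\mathbb P(\|\xi\|>4\sqrt D)\le e^{-D}$. Since $Z(x)\ge e^{-\beta}$,
$$Z(x+sv)\le e^{-30\beta\Delta}Z(x)+e^{-D}\le2e^{-30\beta\Delta}Z(x).$$
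Hence $W(x+sv)-W(x)\ge29\Delta$. By (11), the same difference is at most $8\Delta+16\Delta\|m(x)\|/s$. It follows that $\|m(x)\|>s$.

**Procedure:** Start at $x=0$. Compute an estimate $\hat m$ with $\|\hat m-m(x)\|\le s/4$. If $\|\hat m\|\le3s/4$, return $x$. In this case $\|m(x)\|\le s$, so $x$ is not steep.

Otherwise $\|m(x)\|>s/2$, and we move to $x+\hat m$. By (11), this changes $W$ by at most
$$\frac{\|\hat m-m(x)\|^2-\|m(x)\|^2}{2\lambda}\le-\Delta.$$
So at most $1+1/\Delta\le2\sqrt D$ estimates are needed, and we stop after that many in any case. Since $W$ decreases, (12) gives $\phi(x)\le\phi(0)+\eta$ at the output.

**Sampling:** Put
$$Y=\exp\big(-\beta\tilde\phi(x+\sigma\xi)+\beta\,\mathbb E\phi(x+\sigma\xi)\big).$$
Then $m(x)/\sigma=\mathbb E[\xi Y]/\mathbb EY$. We estimate this by a ratio of sample means, in which the unknown normalizing factor cancels.

Jensen's inequality gives $\mathbb EY\ge e^{-\beta\Delta}$, and Gaussian concentration gives $\mathbb EY^4\le e^{4\beta\Delta+8\beta^2\sigma^2}$. By the Cauchy–Schwarz inequality, a number $V=C\exp(CD\Delta^2)\ge1$ bounds each of
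$$1/\mathbb EY,\qquad \mathbb EY^2,\qquad \|\mathbb E[\xi Y]\|,\qquad \mathbb E\|\xi Y\|^2/D.$$
If both sample means have error at most $1/(4V^3)$, their ratio has error at most $1\le s/(4\sigma)$. By Chebyshev's inequality, $CV^7D^{3/2}$ fresh samples achieve this with probability at least $1-p_e/(2\sqrt D)$. A union bound over the estimates completes the proof. ∎

### E. Proof for Theorem 1

**Instances:** Fix the quantizers. Let $S$ satisfy the hypotheses of Proposition 1, with $S(y^\circ)=0$. Let $f_1$ be the resulting loss, and for $k\ge2$ let
$$f_k(w)=\frac12\Big\|w-\frac{K}{2(K-1)}y^\circ\Big\|^2.$$
Assumptions 1 and 2 hold when $\alpha$ is small in terms of $\kappa$. The global gradient is
$$\nabla F(w)=K(w-y^\circ/2)+\nabla u(Pw).$$

Write $\Pi=I-y^\circ y^{\circ\top}$ and $e(w)=K(w-y^\circ/2)$. Suppose $\|\nabla F(w)\|\le\varepsilon$. Proposition 1(a) gives
$$\|e(w)+\nabla u(y^\circ/2)\|\le\varepsilon+C\alpha\|e(w)\|.$$
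Proposition 1(c) gives $\|\nabla u(y^\circ/2)\|\le C\alpha G$. Hence $\|e(w)\|\le C(\varepsilon+\alpha G)$, and
$$\|e(w)+2\alpha\rho_0\Pi\nabla S(y^\circ)\|\le C(\varepsilon+\alpha^2G).\tag{13}$$

**A fixed output rarely succeeds:** Take $S=S_\theta$ with $\theta$ uniform, and $G=1$. Put $\bar\theta=\theta/\sqrt M$ and $v=-e(w)/(2\alpha\rho_0c_0)$. Choose $\alpha$, and then $\varepsilon_0$, small enough that (13) implies
$$\|v-\Pi P\bar\theta\|\le\tfrac14.\tag{14}$$
Here $\Pi P$ is the orthogonal projection onto $\{\mathbf 1,y^\circ\}^\perp$. Thus (14) is impossible unless $\|v\|\le\frac54$.

Fix $w$ with $\|v\|\le\frac54$. By Hoeffding's inequality, with probability at least $1-6e^{-M/32}$,
$$|\langle\bar\theta,\mathbf 1/\sqrt M\rangle|\le\tfrac14,\qquad |\langle\bar\theta,y^\circ\rangle|\le\tfrac14,\qquad |\langle\bar\theta,v\rangle|\le\tfrac5{16}.$$
The first two bounds give $\langle\bar\theta,\Pi P\bar\theta\rangle\ge\frac78$. The third bound and (14) would give $\langle\bar\theta,\Pi P\bar\theta\rangle\le\frac9{16}$. So any fixed output succeeds with probability at most $6e^{-M/32}\le\frac16$.

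**Adaptive servers:** Suppose a $T$-round server succeeds with probability at least $\frac23$ on every instance. By averaging, we can fix its randomness so that it succeeds with probability at least $\frac23$ over $\theta$.

Run this deterministic server with $f^\circ$ in place of $f_1$. This gives $T$ queries and an output, none of which depends on $\theta$. By Proposition 1(b) and (2), the true packets agree with this run at all $T$ queries, except with probability $2T\exp(-M4^{-B})$. When they agree, the true run has the same output. Hence
$$\tfrac23\le2T\exp(-M4^{-B})+\tfrac16,$$
which is the first bound.

For the second bound, note that at any query only the value $Q_\nu(\nu)$ sent by device 1 can depend on $\theta$. The server therefore has at most $2^{BT}$ possible outputs, and $\frac23\le6\cdot2^{BT}e^{-M/32}$. For $M\ge128$, this gives $BT\ge M/50$. ∎

### F. Proof for Theorem 2

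We keep the notation of Appendix E. Since $\mathbb E\|\Pi P\bar\theta\|^2=1-2/M$, we can fix $\theta$ with $\|\Pi P\bar\theta\|\ge\frac12$. Define
$$S_\pm=\pm\frac\delta2\sin\frac{S_\theta}{\sqrt\delta}.$$
These functions are sign-neutral and vanish at $y^\circ$. They satisfy the hypotheses of Proposition 1 with $G=\sqrt\delta/2$. Since $|S_\pm|\le\delta$ everywhere, the two resulting instances produce identical packets at every point.

We have $\Pi\nabla S_\pm(y^\circ)=\pm c_0G\,\Pi P\bar\theta$. If one point had $\|\nabla F\|\le\varepsilon$ in both instances, the two versions of (13) would give
$$2\alpha\rho_0c_0G\le2C(\varepsilon+\alpha^2G).$$
For a sufficiently small $\alpha$ depending only on $\kappa$, this forces $\varepsilon>c_12^{-B/2}$.

Any server has the same output distribution on both instances. For $\varepsilon\le c_12^{-B/2}$, it therefore succeeds with probability at most $\frac12$ on one of them. ∎

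### G. Proof for Theorem 3

We first treat $B\ge B_1$, where $B_1$ is a constant chosen below. In this part, constants depend only on $K,\kappa,\varepsilon$.

**Outer iteration:** Suppose that each $\hat g_k$ in Algorithm 1 has error at most $\varepsilon'=\varepsilon/(4K)$. Then the output satisfies $\|\nabla F\|\le\varepsilon$. Since $\nabla F$ is $K\kappa$-Lipschitz, each move lowers $F$ by at least
$$\frac{\varepsilon}{4K\kappa}\Big(\frac\varepsilon2-\frac\varepsilon8\Big)=\frac{3\varepsilon^2}{32K\kappa}.$$
As $F(0)-\min F\le K\kappa/2$, there are at most $n_0=\lceil6K^2\kappa^2/\varepsilon^2\rceil$ moves, and we allow no more. All iterates then have norm at most $R=n_0\varepsilon/(4K\kappa)$. It suffices to compute each $\hat g_k$ with failure probability at most $p_e=1/(3K(n_0+1))$.

**Gradient estimates:** Take $\tau,N,\eta$ from Proposition 3. By (9) and the analogue of (10), some constant $L\ge J_0+1$ bounds $\|\nabla J\|$ on $\{J\le J_0+1\}$. The function
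$$\phi=\min\{J,J_0+1\}/L$$
is therefore $1$-Lipschitz, with values in $[0,1]$.

Apply Proposition 4 to $\phi$, with $\eta/L$ in place of $\eta$. On success, its output $a$ satisfies $J(a)\le J_0$. Moreover, $\phi=J/L$ within distance $\eta/L$ of $a$. If $\|a_1-\nabla f_k(w)\|>\varepsilon'$, Proposition 3 would make $a$ an $(\eta/L)$-steep point of $\phi$. So $a_1$ has the required accuracy.

**Number of rounds:** If $h\|a\|^2/2\ge J_0+1$, then $\phi(a)$ is known without communication. Otherwise the path has bounded speed and stays in a ball of constant radius. On that ball, $\|\nabla f_k\|$ is at most a constant $\Lambda$.

Quantize $\sqrt M\mu$ and $\sqrt M\nu$ uniformly on $[-\Lambda,\Lambda]$. By (3), one round gives $\|\nabla f_k\|$ to within $2\Lambda2^{-B}$. A Riemann sum with $O(1/\Delta)$ fixed time nodes then gives $\phi(a)$ to within $C'2^{-B}+\Delta/2$, for a constant $C'$. Choose
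$$\Delta=\max\{2C'2^{-B},\ \Delta_0/\sqrt M\},$$
and choose $B_1$ so that $2C'2^{-B_1}\le\Delta_0$.

With $n=MN$, we have $D=O(M)$ and $D\Delta^2=O(1+M4^{-B})$. Each evaluation costs $O(\sqrt M)$ rounds. Proposition 4 now gives the stated bound for $B\ge B_1$.

**The case $B<B_1$:** We use exhaustive search and the comparison along gradient flows from [10]. In this part, $C$ depends only on $\kappa$. Put $\Delta=2^{-B}$ and $R=\kappa^2+1$, and use the uniform quantizers above with $\Lambda=\kappa(R+3)$.

The server broadcasts a $\Delta$-net of the ball of radius $R+2$, which has at most $(C/\Delta)^M$ points. It picks losses $\hat f_k$ that satisfy Assumptions 1 and 2 and agree with all received scalars. It outputs the minimizer $\hat w$ of $\sum_k\hat f_k$. Strong convexity gives $\|\hat w\|\le\kappa^2$.

On the ball of radius $R+2$, the functions $\|\nabla f_k\|$ and $\|\nabla\hat f_k\|$ differ by at most $C\Delta$. Normalize both losses to have minimum zero. For $\|w\|\le R$, let $\gamma$ solve $\dot\gamma=-\nabla\hat f_k(\gamma)$ with $\gamma(0)=w$. This curve moves monotonically closer to the minimizer of $\hat f_k$, so it stays in the ball of radius $R+2$. Its speed decays at rate at least $1/\kappa$, so its length is at most $C$. At its limit, $\|\nabla f_k\|\le C\Delta$, and hence $f_k\le C\Delta^2$. Consequently,
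$$f_k(w)\le C\Delta^2+\int_0^\infty\|\nabla f_k(\gamma)\|\,\|\dot\gamma\|\,dt\le C\Delta+\int_0^\infty\|\nabla\hat f_k(\gamma)\|^2dt=\hat f_k(w)+C\Delta.$$
By symmetry, $|f_k-\hat f_k|\le C\Delta$ on the ball of radius $R$.

Taylor's formula at $\hat w$, with a step of length $\sqrt\Delta$, gives $\|\nabla f_k(\hat w)-\nabla\hat f_k(\hat w)\|\le C\sqrt\Delta$. Thus $\|\nabla F(\hat w)\|\le CK2^{-B/2}$, and we take $C_1=CK$. Since $B<B_1$, the number of rounds is at most $\exp(C''M4^{-B})$, where $C''$ depends only on $K,\kappa,\varepsilon$. ∎

### H. Proof for Theorem 4

Let $\Lambda=\ln(1/b)\ge1$. Introduce conformal coordinates in the plane by
$$x_1+\mathrm ix_2=\sinh(\xi_1+\mathrm i\xi_2),\qquad |\xi_2|<\pi/2.$$
The gradients $\nabla\xi_1$ and $\nabla\xi_2$ are orthogonal and have equal nonzero length. The first is parallel to $(\cosh\xi_1\cos\xi_2,\ \sinh\xi_1\sin\xi_2)$, so its angle with the positive $x_1$-axis is at most $|\xi_2|$. For $|\xi_2|\le1$, the first and second derivatives of $(\xi_1,\xi_2)$ in $x$ are bounded by $Ce^{-|\xi_1|}$.

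With a small absolute constant $c>0$, define
$$\varphi_\pm=\xi_1\,\zeta(\xi_2)\,\zeta\Big(\frac{\xi_1}{4\Lambda}\Big)\ \pm\ c\,\xi_2\,\zeta(2\xi_2)\,\zeta\Big(\frac{\xi_1}{2\Lambda}\Big),$$
extended by zero to the whole plane. These functions are smooth, and $|\varphi_\pm|\le5\Lambda$. Their first two derivatives in $\xi$ are at most $C(1+|\xi_1|)$, so their Hessians in $x$ are bounded by $C$.

The two functions differ only where $|\xi_2|\le\frac12$ and $|\xi_1|\le2\Lambda$. On this set the first term equals $\xi_1$, and three facts hold.

- For small $c$, both gradients make an angle smaller than $\pi/4$ with the positive $x_1$-axis.
- Where $|\xi_1|\le\Lambda$, the second term depends only on $\xi_2$. The two gradient norms are then equal, by orthogonality.
- Where $|\xi_1|>\Lambda$, both gradient norms lie in $(0,Cb)$.

Let $v_1=\frac12(1,1,-1,-1,0,\dots,0)$ and $v_2=\frac12(1,-1,1,-1,0,\dots,0)$. With a small absolute constant $c'>0$, set
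$$f_1^\pm(w)=\frac{c'}{\Lambda}\Big[\varphi_\pm\big(\sqrt\Lambda\langle v_1,w\rangle,\sqrt\Lambda\langle v_2,w\rangle\big)+5\Lambda\Big],\qquad f_2(w)=\frac12\Big\|w-\frac{c'v_1}{\sqrt\Lambda}\Big\|^2.$$
Then $0\le f_1^\pm\le1$ and $\|\nabla^2f_1^\pm\|\le\frac12$. Both gradients $\nabla f_1^\pm$ have mean zero. Wherever they differ, both have the sign pattern $(+,+,-,-,0,\dots,0)$, and their norms are either equal or both in $(0,b)$. The packets therefore coincide everywhere.

Finally, $\nabla F_\pm(0)=\pm\lambda v_2$, where $\lambda=cc'/\sqrt\Lambda$. For any $w$, we have $\nabla F_\pm(w)=\pm\lambda v_2+A_\pm w$, with symmetric matrices satisfying $\frac12I\preceq A_\pm\preceq\frac32I$. If both gradients have norm at most $\varepsilon$, solving each equation for $w$ gives
$$\tfrac23\lambda-2\varepsilon\le\langle v_2,w\rangle\le-\tfrac23\lambda+2\varepsilon.$$
Hence $\varepsilon\ge\lambda/3$, and the theorem holds with $c_2=cc'/4$. ∎
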